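# Exact moment conditions for the consistency of monotone free-knot spline priors with tractable normalizing constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convenient prior for an increasing regression function is a spline with a Poisson number of uniformly placed knots, whose coefficients have half-normal increments scaled by the noise level. Its normalizing constant is known, and its consistency has been studied for bounded regression functions. This paper determines exactly how far boundedness can be relaxed. We assume Gaussian errors, an inverse gamma prior on their variance, and a random design on $(0,1)$ with density bounded above and below. At a nondecreasing $f_0$, the posterior is almost surely Hellinger consistent if and only if the negative part of $f_0$ is in $L^2$ and the positive part is in $L\sqrt{\log L}$. A second pair of moment conditions is necessary and sufficient for consistency of the regression function alone. Thus consistency can hold when every spline is at infinite Kullback-Leibler divergence from the truth, while at $f_0(x)=-1/x$ even the curve is not recovered. With Cauchy increments a logarithmic moment suffices for Hellinger consistency, and no moment of smaller order does.

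*Keywords:* Bayesian regression, Monotonicity, Free-knot B-spline, Posterior inconsistency, Kullback-Leibler support.

## 1. Introduction

The study of posterior consistency has relied since Schwartz [15] on priors that charge every Kullback-Leibler neighborhood of the truth. In monotone regression this condition can be combined with a bound on the maximized likelihood, an idea of Walker & Hjort [18] used by Shively, Sager & Walker [16]. Khadraoui [11] applies it to free-knot spline priors built so that the normalizing constants needed by a reversible jump sampler are known. Contraction rates are available for monotone regression [6] and for splines with random knots [4]. All these regression results concern bounded functions, and in [11] the bound is known in advance. Yet many monotone curves are unbounded. Examples are odds, many quantile functions, and a linear trend in an unbounded covariate that has been mapped to $(0,1)$.

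Less is known about the exact limits of consistency. Abstract necessary and sufficient conditions for exponential consistency appear in [2] and [19], and explicit conditions for $g$-priors in linear models appear in [17]. A truncated Kullback-Leibler condition is used for monotone densities in [14]. The classical examples of inconsistency are those of [9] and [3], and it is argued in [1] that Hellinger inconsistency within the Kullback-Leibler support requires an artificial model. Closer to our mechanism, a prior on the mean can make the posterior of a variance inconsistent in a sequence model [10], and scaling a coefficient prior by the noise level can bias variance estimates [12]. To our knowledge, the set of regression functions at which a free-knot shape constrained prior is consistent has not been identified.

The present paper has two goals. The first is to identify this set for the monotone prior of [11], with knots allowed anywhere in $(0,1)$. Under the assumptions of Section 3, almost sure Hellinger consistency is equivalent to
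$$\int (f_0^-)^2+\int f_0^+\sqrt{\log^+ f_0^+}<\infty .$$
With an untruncated inverse gamma prior on the variance, almost sure consistency of the curve alone is equivalent to
$$\int f_0^-\sqrt{\log^+ f_0^-}+\int (f_0^+\log^+ f_0^+)^{2/3}<\infty .$$
Near the second threshold, the evidence about the interior of the curve is only of order $\log n$, while the extreme observations cost an amount of order $n$. We therefore compare splines through local modifications of their knots. The second goal is to measure what heavier tails can gain. Cauchy increments keep the normalizing constant explicit and require only a logarithmic moment, which is optimal for that prior.

Section 2 collects the facts on splines that we need, and Section 3 defines the model and the prior. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 gives the proofs and Section 7 concludes.

## 2. Notations and preliminaries

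Fix an order $k\ge2$ and knots
$$0=t_1=\dots=t_k<t_{k+1}\le\dots\le t_m<t_{m+1}=\dots=t_{m+k}=1,$$
the interior ones having multiplicity less than $k$. Let $B_1,\dots,B_m$ be the B-splines. With $z_1=\beta_1$ and *increments* $z_j=\beta_j-\beta_{j-1}$,
$$f=\sum_{j=1}^m\beta_jB_j=z_1+\sum_{j=2}^m z_jI_j,\qquad I_j=\sum_{l\ge j}B_l. \tag{2.1}$$

The $I_j$ are the I-splines of [13]. Each depends on one *window* $t_j,\dots,t_{j+k-1}$ of $k$ consecutive knots. By [7], $I_j$ is the distribution function of $\sum_{i=0}^{k-1}W_it_{j+i}$, where $W$ is uniform on the simplex. It rises from 0 to 1 on its *span* $[t_j,t_{j+k-1}]$, with slope at most $(k-1)/(t_{j+k-1}-t_j)$. Hence moving each knot of the window by at most $\eta$ changes $I_j$ by at most
$$(k-1)\eta/(t_{j+k-1}-t_j). \tag{2.2}$$

**Lemma 1.** *Let $f$ have nonnegative increments, and insert a new knot $v\in(0,1)$ with multiplicity $k-1$. In the new representation of $f$, the increments are nonnegative, no span contains $v$ in its interior, and $\sum z_j^2$ has not increased. The term $z_1$ and the terms whose span did not contain $v$ are unchanged.*

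*Proof.* For one insertion, Boehm's formula [5] reads $I_j=\omega_j\tilde I_j+(1-\omega_j)\tilde I_{j+1}$, where $\omega_j$ is $(v-t_j)/(t_{j+k-1}-t_j)$ clipped to $[0,1]$. Thus $\tilde z_j=\omega_jz_j+(1-\omega_{j-1})z_{j-1}$, omitting terms with index outside $\{2,\dots,m\}$. Since $\omega_j$ is nonincreasing in $j$, the two weights sum to at most 1. Therefore $\tilde z_j^2\le\omega_jz_j^2+(1-\omega_{j-1})z_{j-1}^2$. Sum over $j$ and repeat $k-1$ times. A span with $v$ in its interior would then need $k+1$ knots. □

## 3. The model and the prior distribution

We observe $y_i=f_0(x_i)+\sigma_0\xi_i$ for $i=1,\dots,n$, with $\sigma_0>0$. The $x_i$ are i.i.d. with a density on $(0,1)$ bounded away from 0 and $\infty$. The $\xi_i$ are i.i.d. $N(0,1)$ and independent of the design. The only assumption on $f_0:(0,1)\to\mathbb R$ is that it is nondecreasing.

The prior $\Pi$ is that of [11, Section 3.1]. The number $m-k$ of interior knots is Poisson with mean $\lambda$, and given $\sigma$ and the knots, the vector $z$ in (2.1) has density
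$$2^{m-1}(2\pi\tau^2\sigma^2)^{-m/2}\exp\Big(-\frac{|z|^2}{2\tau^2\sigma^2}\Big)\mathbf 1\{z_2,\dots,z_m\ge0\}. \tag{3.1}$$
Here $|\cdot|$ is the Euclidean norm. Independently of the knots, $\sigma^2\sim IG(c_0,d_0)$ restricted to $\sigma<\bar\sigma$, where $\sigma_0<\bar\sigma\le\infty$. The value $\bar\sigma=\infty$ gives the prior implemented in [11], whose asymptotic section assumes bounded support.

In [11] the knots are drawn from a finite candidate set. A fixed set confines $f$ to a finite-dimensional space and rules out consistency at a general $f_0$. We therefore take the limit of a fine equispaced candidate set, in which the interior knots form a Poisson process of rate $\lambda$ on $(0,1)$.

Write $\Pi_n$ for the posterior and $H$ for the Hellinger distance between the laws of $(x,y)$ under $(f,\sigma)$ and $(f_0,\sigma_0)$. Put
$$d(f,f_0)=\int_0^1\min(1,|f-f_0|).$$
The Hellinger affinity equals
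$$\Big(\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}\Big)^{1/2}\,\mathbb E\exp\Big(-\frac{(f-f_0)^2(x_1)}{4(\sigma^2+\sigma_0^2)}\Big),$$
so $H\to0$ if and only if $\sigma\to\sigma_0$ and $d(f,f_0)\to0$.

The posterior is *Hellinger consistent* if $\Pi_n(H>\epsilon)\to0$ almost surely for every $\epsilon>0$. It is *consistent for the curve* if the same holds with $d(f,f_0)$ in place of $H$.

## 4. Exact conditions for consistency of the posterior

### 4.1. Hellinger consistency

**Theorem 1.** *Let $\sigma_0<\bar\sigma\le\infty$. The posterior is Hellinger consistent if and only if*
$$\int_0^1(f_0^-)^2<\infty\qquad\text{and}\qquad\int_0^1f_0^+\sqrt{\log^+f_0^+}<\infty. \tag{4.1}$$
*If (4.1) fails, then almost surely there is a subsequence along which $\Pi_n(\sigma\le\sigma')\to0$ for every $\sigma'<\bar\sigma$.*

Splines are bounded, so all of them are at infinite Kullback-Leibler divergence from a truth outside $L^2$. Condition (4.1) therefore reaches strictly beyond the Kullback-Leibler support.

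The two conditions reflect two costs, measured in negative log prior probability. Starting at the level $-L$ costs about $L^2$. Rising by $R$ with $m$ increments costs about $m\log m+R^2/m$, whose minimum is of order $R\sqrt{\log R}$. When either cost is much larger than $n$, the posterior reduces it by inflating $\sigma$. To quantify this, put
$$L_n=\max_{i\le n}f_0^-(x_i),\qquad R_n=\max_{i\le n}f_0(x_i)-\min_{i\le n}f_0(x_i),\qquad s_n=1+\frac{L_n}{\sqrt n}+\frac{R_n\sqrt{\log n}}{n}.$$

**Theorem 2.** *Let $\bar\sigma=\infty$. Then $\Pi_n(\sigma\ge s_n/\log n)\to1$ almost surely. If $\int|f_0|^{1/2}<\infty$, there is a constant $C$ such that $\Pi_n(s_n/C\le\sigma\le Cs_n)\to1$ almost surely.*

### 4.2. Consistency for the curve

The curve survives a considerable inflation of $\sigma$. The dividing line is $\sigma^2\asymp n/\log n$.

**Theorem 3.** *Let $\bar\sigma=\infty$. The posterior is consistent for the curve if and only if*
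$$\int_0^1f_0^-\sqrt{\log^+f_0^-}<\infty\qquad\text{and}\qquad\int_0^1(f_0^+\log^+f_0^+)^{2/3}<\infty. \tag{4.2}$$
*If (4.2) fails, there is $\epsilon>0$ such that, almost surely, $\Pi_n(d(f,f_0)\le\epsilon)\to0$ along a subsequence.*

### 4.3. Cauchy increments

**Theorem 4.** *Let $\sigma_0<\bar\sigma\le\infty$, and replace (3.1) by*
$$2^{m-1}(\pi\tau\sigma)^{-m}\prod_{j=1}^m\Big(1+\frac{z_j^2}{\tau^2\sigma^2}\Big)^{-1}\mathbf 1\{z_2,\dots,z_m\ge0\}. \tag{4.3}$$

*(i) If $\int\log^+|f_0|<\infty$, the posterior is Hellinger consistent.*

*(ii) Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(u)=o(\log u)$. There is a nondecreasing $f_0$ with $\int\Phi(|f_0|)<\infty$ at which Hellinger consistency fails, even in probability.*

## 5. Examples

Take $\bar\sigma=\infty$. For power singularities, Table 1 gives the exact range of $\gamma>0$ in which each property holds.

Table 1: Thresholds given by Theorems 1, 3 and 4.

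| Property | $f_0=(1-x)^{-\gamma}$ | $f_0=-x^{-\gamma}$ |
|---|---|---|
| Finite Kullback-Leibler divergence | $\gamma<1/2$ | $\gamma<1/2$ |
| Hellinger consistency under (3.1) | $\gamma<1$ | $\gamma<1/2$ |
| Consistency for the curve under (3.1) | $\gamma<3/2$ | $\gamma<1$ |
| Hellinger consistency under (4.3) | all $\gamma$ | all $\gamma$ |

For two elementary curves the failure occurs along the whole sequence.

**Corollary 1.** *Under (3.1) with $\bar\sigma=\infty$, the following hold almost surely.*

*(i) If $f_0(x)=x/(1-x)$, then $\Pi_n(\sigma\le M)\to0$ for every $M$.*

*(ii) If $f_0(x)=-1/x$, then $\Pi_n(d(f,f_0)\le\epsilon)\to0$ for some nonrandom $\epsilon>0$.*

These failures are due to the prior. By Lemma 3 below, the monotone maximum likelihood estimator is Hellinger consistent at every nondecreasing $f_0$.

## 6. Auxiliary results and proofs

Constants $c,C>0$ are nonrandom, do not depend on $n$, and may change from line to line. Statements about the data hold almost surely for all large $n$, unless we say otherwise. Let $\Pi_\sigma$ be the prior given $\sigma$, and put
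$$g=(f(x_i)-f_0(x_i))_{i\le n},\qquad \mathrm{RSS}(f)=|\sigma_0\xi-g|^2,$$
$$\Lambda=\Big(\frac{\sigma_0}{\sigma}\Big)^n\exp\Big(\frac{|\xi|^2}{2}-\frac{\mathrm{RSS}(f)}{2\sigma^2}\Big),\qquad Z_n=\int\Lambda\,d\Pi .$$
Thus $d\Pi_n=\Lambda\,d\Pi/Z_n$. With $S=\sum_{j\ge2}z_j$, monotonicity gives
$$L_n\le|z_1|+|g|,\qquad R_n\le S+2|g|. \tag{6.1}$$

We use three elementary facts.

**(F1)** The *gaps* between consecutive points of $\{0,x_1,\dots,x_n,1\}$ are longer than $n^{-4}$. This follows from the Borel-Cantelli lemma.

**(F2)** Let $U_i\ge0$ be i.i.d., and let $a_n$ be $\sqrt n$, $n/\sqrt{\log n}$, $n^{3/2}/\log n$ or $n^2$. Let $\psi(u)$ be respectively $u^2$, $u\sqrt{\log^+u}$, $(u\log^+u)^{2/3}$ or $u^{1/2}$. If $\mathbb E\psi(U_1)<\infty$, then $\max_{i\le n}U_i=o(a_n)$. Otherwise $\limsup U_n/a_n=\infty$. Indeed, for every $M>0$, the series $\sum_n\mathbb P(U_1>Ma_n)$ converges exactly when the moment is finite.

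**(F3)** If $\int|f_0|^{1/2}<\infty$ and $\delta_0>0$, then $\lfloor f_0/\delta\rfloor$ takes $O(n^{2/3})$ values on the design, uniformly in $\delta\ge\delta_0$. Indeed, by the strong law only $O(n^{2/3})$ design points have $|f_0(x_i)|>n^{2/3}$.

### 6.1. Three lemmas

**Lemma 2.** *For every $\epsilon>0$ there are $\delta>0$ and finitely many intervals $[a,b]\subset(0,1)$, $a<b$, with the following property. If $f$ is nondecreasing and $d(f,f_0)>\epsilon$, then for one of these intervals*
$$f(a)\ge f_0(b)+\delta\qquad\text{or}\qquad f(b)\le f_0(a)-\delta. \tag{6.2}$$

*Proof.* Take $\delta=\epsilon/2$ and the intervals $[j/N,(j+1)/N]$, $1\le j\le N-2$. If (6.2) always fails, then
$$f_0(x-2/N)-\delta\le f(x)\le f_0(x+2/N)+\delta\qquad\text{on }(2/N,1-2/N).$$
Since $f_0$ is continuous almost everywhere, this gives $d(f,f_0)\le\epsilon$ for a large $N$ not depending on $f$. □

**Lemma 3.** *Uniformly over nondecreasing $f$,*
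$$\mathrm{RSS}(f)=(1+o(1))(n\sigma_0^2+|g|^2). \tag{6.3}$$
*Moreover $\sup\Lambda\le e^{o(n)}$, and for each $\epsilon>0$ there is $c>0$ with $\sup_{H>\epsilon}\Lambda\le e^{-cn}$.*

*Proof.* By a union bound and Borel-Cantelli, the sum of the $\xi_i$ over any block of $N$ consecutive design points is at most $(8N\log n)^{1/2}$ in absolute value. Let $e$ be monotone on a block and zero elsewhere. Summation by parts for its positive and negative parts, together with $\sum_{j\le n}(\sqrt j-\sqrt{j-1})^2\le1+\log n$, gives
$$|\langle\xi,e\rangle|\le C|e|\log n. \tag{6.4}$$

Fix a small $\eta>0$, and cut $[\eta,1-\eta]$ into the finitely many intervals on which $\lfloor f_0/\eta\rfloor$ is constant. On each, $g$ is within $\eta$ of a monotone vector in every coordinate. Hence
$$|\langle\xi,g\rangle|\le C_\eta(|g|+\sqrt n)\log n+\eta\sqrt n\,|\xi|+|g|\Big(\sum_{x_i\notin[\eta,1-\eta]}\xi_i^2\Big)^{1/2}.$$
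The last sum is at most $C\eta n$, and $|\xi|^2\sim n$. As $\eta$ is arbitrary, (6.3) follows.

With $\rho=\mathrm{RSS}/(n\sigma_0^2)$ and $\kappa=\mathrm{RSS}/(n\sigma^2)$, we have
$$\frac2n\log\Lambda=(\log\kappa-\kappa+1)-\log\rho+o(1). \tag{6.5}$$
This is at most $o(1)$. It can approach 0 only if $\kappa\to1$ and $\rho\to1$, which forces $\sigma\to\sigma_0$ and $|g|^2/n\to0$. Since (6.2) implies $|g|^2\ge cn$, it also forces $d(f,f_0)\to0$. □

**Lemma 4.** *Let $h$ be nondecreasing, with distinct values $h_0<\dots<h_K$ on the design. Put $D=h_K-h_0$, $N=n+D/\sigma$ and $E=\{\max_i|f(x_i)-h(x_i)|\le\sigma/n\}$. Under (3.1), for all $\sigma>0$,*
$$-\log\Pi_\sigma(E)\le C\Big(\frac{h_0^2}{\sigma^2}+\frac D\sigma\sqrt{\log N}+(K+1)\log N\Big). \tag{6.6}$$
*Under (4.3), for $\sigma\in[\sigma_0/2,\sigma_0]$,*
$$-\log\Pi_\sigma(E)\le C\sum_{l=0}^K\log(n+|h_l|). \tag{6.7}$$

*Proof.* Let $D_l=h_l-h_{l-1}$ and $p_l=\lceil D_l/(\sigma\sqrt{\log N})\rceil$. Require exactly $\nu_l=p_l+k-1$ knots in the gap where the $l$th jump occurs, and no other interior knots. Then
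$$m\le \frac{D}{\sigma\sqrt{\log N}}+k(K+1)\le CN.$$
By (F1), this event has probability at least $e^{-\lambda}\prod_l(\lambda n^{-4})^{\nu_l}/\nu_l!\ge N^{-Cm}$.

The $l$th of these gaps contains $p_l$ complete windows. Give each the target increment $z_j^\circ=D_l/p_l\le\sigma\sqrt{\log N}$. Give all other windows the target 0, and let $z_1^\circ=h_0$. The resulting spline equals $h$ on the design. So $E$ holds if $0\le z_j-z_j^\circ\le\sigma/(nm)$ for all $j$. This has probability at least $N^{-Cm}\exp(-Ch_0^2/\sigma^2)$, proving (6.6).

For (6.7), take $p_l=1$ and use $D_l\le|h_l|+|h_{l-1}|$ in the Cauchy density. □

### 6.2. Proof of Theorem 1

*Sufficiency.* By (4.1) and (F2), $L_n^2+R_n\sqrt{\log n}=o(n)$. Fix $\delta\in(0,1/2)$, and apply (6.6) to $h=\delta\lfloor f_0/\delta\rfloor$ with $\sigma\in[(1-\delta)\sigma_0,\sigma_0]$. We have $|h_0|\le L_n+C$, so (F3) gives $\Pi_\sigma(E)\ge e^{-o(n)}$. On $E$, (6.3) and (6.5) give $\Lambda\ge e^{-C\delta n}$. Since $\delta$ is arbitrary, $Z_n\ge e^{-o(n)}$. Lemma 3 then yields consistency.

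*Necessity.* Suppose that (4.1) fails, and put
$$Q_n=L_n^2+R_n\sqrt{\log(n+R_n)}.$$
Let $K_n$ be the number of values of $\lfloor f_0\rfloor$ on the design. There is a subsequence along which
$$Q_n/n\to\infty,\qquad K_n\log(n+R_n)\le CQ_n.$$
If $\int|f_0|^{1/2}<\infty$, this follows from (F2) and (F3). Otherwise (F2) gives $R_n\ge n^2$ infinitely often, and $K_n\le n$ suffices. We work along this subsequence.

Applying (6.6) to $h=\lfloor f_0\rfloor$ and $\sigma\in[\sigma_0/2,\sigma_0]$ gives $Z_n\ge e^{-CQ_n}$. Also $\Lambda\le e^{o(n)}$, and $\Pi(m\ge M)\le e^{-(M\log M)/2}$ for large $M$. Hence $m\le CQ_n/\log Q_n$ with posterior probability tending to 1. On this event, (6.1) and (6.3) give
$$V:=\mathrm{RSS}(f)+|z|^2/\tau^2\ge c(L_n^2+R_n^2/m)\ge cQ_n.$$
For the last step, either $L_n^2\ge Q_n/2$, or $R_n^2\ge cQ_n^2/\log Q_n$ because $n+R_n\le2Q_n$. In particular $V/(n+m)\to\infty$.

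Given the knots and $z$, the posterior density of $\sigma$ on $(0,\bar\sigma)$ is proportional to
$$\sigma^{-(n+m+2c_0+1)}\exp\{-(V+2d_0)/(2\sigma^2)\}.$$
Its logarithmic derivative tends to $+\infty$ uniformly on bounded intervals. Its mass on $(0,\sigma']$ therefore tends to 0 for every $\sigma'<\bar\sigma$. □

### 6.3. Proof of Theorem 2

Let $s=s_n$ if $\int|f_0|^{1/2}<\infty$, and $s=s_n\sqrt{\log n}$ otherwise. The function $h=s\lfloor f_0/s\rfloor$ takes at most $Cn/\log n$ values on the design. This follows from (F3) in the first case and from $R_n/s\le n/\log n$ in the second. For $\sigma\in[s,2s]$, (6.6) gives $\Pi_\sigma(E)\ge e^{-Cn}$, and $\Lambda\ge s^{-n}e^{-Cn}$ on $E$. Including the prior mass of $[s,2s]$, we obtain
$$Z_n\ge s^{-n-2c_0}e^{-Cn}. \tag{6.8}$$

In the other direction, (6.1) gives
$$ns_n\le n+3\sqrt n\,|g|+\sqrt n\,|z_1|+S\sqrt{\log n},$$
and (6.3) gives
$$\frac{\mathrm{RSS}(f)}{2\sigma^2}\ge\frac{n\sigma_0^2+|g|^2}{4\sigma^2}\ge\frac{n+3\sqrt n\,|g|}{\tau\sigma}-Cn.$$
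The Gaussian and Poisson generating functions give
$$\int\exp\Big(\frac{\sqrt n\,|z_1|+S\sqrt{\log n}}{\tau\sigma}\Big)d\Pi_\sigma\le2e^{n/2}(2\sqrt n)^{k-1}e^{2\lambda\sqrt n}.$$
Together these three bounds yield $\int\Lambda\,d\Pi_\sigma\le\sigma^{-n}\exp\{Cn-ns_n/(\tau\sigma)\}$. By (6.8), the posterior density of $u=s_n/\sigma$ is therefore at most
$$(s/s_n)^{n+2c_0}\,e^{Cn}\,u^{n+2c_0-1}e^{-nu/\tau}.$$
Its integral over $u\ge\log n$ tends to 0. When $s=s_n$, so does its integral outside $[1/C',C']$ for a large constant $C'$. □

### 6.4. Proof of Theorem 3: necessity

**Lemma 5.** *If $f_0$ is unbounded, there is $\epsilon>0$ such that, for all $\sigma\ge1$,*
$$\Pi_n(d(f,f_0)\le\epsilon\mid\sigma)\le C\sigma^{-1}\exp(Cn/\sigma^2).$$

*Proof.* There are $[a,b]\subset(0,1)$ and $\epsilon>0$ such that every spline with $d(f,f_0)\le\epsilon$ has at least $2k-1$ knots in $(a,b)$. Otherwise, splines $f_j$ with fewer knots in $(1/j,1-1/j)$ converge to $f_0$ in measure. Along a subsequence these knots converge, and between their limits $f_0$ is almost everywhere a polynomial. This contradicts unboundedness. After decreasing $\epsilon$, monotonicity also gives $|f|\le C$ on $[a,b]$.

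For such a spline, let $t_p$ be the first knot after $a$. The knot $t_{p+k-1}$ belongs to the windows of $I_p,\dots,I_{p+k-1}$, whose spans all lie in $(a,b)$. Their increments thus sum to at most $C$. Delete this knot, and give the $k-1$ resulting windows the increments
$$z_p+z_{p+1},\ z_{p+2},\ \dots,\ z_{p+k-1}.$$
The spline is unchanged outside $[a,b]$ and stays bounded inside. Hence $\Lambda$ changes by a factor at most $\exp(Cn/\sigma^2)$.

The ordered knots have prior density $e^{-\lambda}\lambda^{m-k}$. With (3.1), this shows that the old prior density is at most $C/\sigma$ times the new one. The map from the old configuration to the new one together with $(t_{p+k-1},z_p)$ is injective and preserves Lebesgue measure. Integrating these two variables over $(0,1)\times[0,C]$ gives
$$\int_{d(f,f_0)\le\epsilon}\Lambda\,d\Pi_\sigma\le C\sigma^{-1}e^{Cn/\sigma^2}\int\Lambda\,d\Pi_\sigma.\qquad\square$$

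Suppose that (4.2) fails. Then $f_0$ is unbounded. If $\int|f_0|^{1/2}<\infty$, (F2) gives $\limsup s_n^2\log n/n=\infty$. Otherwise $s_n\ge n$ infinitely often. In both cases Theorem 2 provides a subsequence along which $\Pi_n(\sigma^2\ge Mn/\log n)\to1$ for every $M$. For large $M$, the bound in Lemma 5 tends to 0 uniformly on this range. □

### 6.5. Proof of Theorem 3: sufficiency

*Step 1: reduction.* By (4.2) and (F2), $\int|f_0|^{1/2}<\infty$ and $s_n^2=o(n/\log n)$. For $\sigma\ge s_n/C$, (6.3) and (6.8) give
$$\Lambda/Z_n\le\exp\{Cn-|g|^2/(4\sigma^2)\}.$$
The events $\{m>n\}$ and $\{m\le n,\ |z|>n\sigma\}$ have prior probability at most $e^{-cn\log n}$. Thus the posterior concentrates on
$$G_n=\{s_n/C\le\sigma\le Cs_n,\quad m\le n,\quad |z|\le n\sigma,\quad |g|^2\le C'n\sigma^2\}.$$

Fix $[a,b]$ and $\delta$ from Lemma 2, and fix $\sigma$ in the above range. Let $A$ be the part of $G_n$ on which the first inequality of (6.2) holds. We shall prove
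$$\int_A\Lambda\,d\Pi_\sigma\le n^Ce^{-cn/\sigma^2}\int\Lambda\,d\Pi_\sigma, \tag{6.9}$$
and likewise for the second inequality. This suffices, because $n/(\sigma^2\log n)\to\infty$ uniformly on $G_n$.

*Step 2: a better fit.* Let $\ell=f_0(b)$, and let $v$ be the first design point after $b$. For $f$ in $A$, define $\tilde f=\min(f,\ell)$ on $[0,v)$ and $\tilde f=f$ on $[v,1]$. The vector $e=(f(x_i)-\tilde f(x_i))_i$ is nonnegative and monotone on a block, and $|e|^2\ge cn$. Since $f_0(x_i)\le\ell$ on that block, (6.4) gives
$$\mathrm{RSS}(f)-\mathrm{RSS}(\tilde f)\ge|e|^2-2\sigma_0\langle\xi,e\rangle\ge cn. \tag{6.10}$$
A positive fraction of the design lies in $(b,(1+b)/2]$, where $f_0$ is bounded. Hence $|g|^2\le C'n\sigma^2$ implies
$$0<f(v)-\ell\le C\sigma. \tag{6.11}$$

*Step 3: realizing $\tilde f$ with few new parameters.* Outside a null set, $f$ is strictly increasing, no knot is a design point, and $f\ne\ell$ at all knots and design points.

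Suppose first that $f<\ell$ at the smallest design point. Let $u^*$ solve $f(u^*)=\ell$, and let $u$ be the last design point before $u^*$. Insert $u$, $u^*$ and $v$ as in Lemma 1. The windows fall into four groups, with spans in $[0,u]$, $[u,u^*]$, $[u^*,v]$ and $[v,1]$. Record their increments. Then remove the inserted knots and the original knots in $(u^*,v)$, and add new knots anywhere in the following intervals.

1. Add $k-1$ knots in $(u-n^{-8},u)$. With the original knots in $[0,u)$, they form as many windows as the first group. Give these windows the increments of that group, in order.
2. Add $2(k-1)$ knots in the gap to the right of $u$. With the original knots in $(u,u^*)$, they form as many windows as the second group. Give them its increments.
3. Add $k$ knots in the gap to the left of $v$, and give their window the increment $f(v)-\ell$.
4. Add $k-1$ knots in $(v,v+n^{-8})$, and treat the fourth group as in item 1.

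Every other window receives the increment 0.

Two boundary cases remain. If $f$ crosses $\ell$ before the smallest design point, take $u=0$ and omit item 1. If $f(0)>\ell$, take $u=u^*=0$, omit items 1 and 2, and replace $z_1$ by $\ell$. No insertion at 0 is needed.

We claim that the new spline is within $C\sigma n^{-2}$ of $\tilde f$ on the design. The windows in items 2 and 3 lie within single gaps, so only the sums of their increments matter. In item 1, each ordered knot moves by at most $n^{-8}$, and only knots in $(u-n^{-8},u]$ move. The corresponding I-splines equal 1 on $[u,1]$ before and after the move. If one of them changes at an earlier design point, its span has length at least $n^{-4}/2$ by (F1), so the change is at most $Cn^{-4}$ by (2.2). Item 4 is symmetric. Since $S\le n^{3/2}\sigma$, the claim follows.

We now classify the original parameters.

- An increment is *cut* if its span contains $u$, $u^*$ or $v$ in its interior. The term $z_1$ counts as cut when it is replaced. These form a vector $z_{\rm cut}$ with at most $3k$ entries.
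- The knots in $(u^*,v)$ and the increments with span in $[u^*,v]$ are *deleted*.
- All other parameters are *retained*, and form a vector $r$.

The new configuration consists of $r$ and a number of new knots and entries of $z$ that is bounded in terms of $k$. By Lemma 1 and (6.11), the new entries of $z$ have squared norm at most $|z_{\rm cut}|^2+C\sigma^2$.

Allow each new entry to increase by up to $\sigma n^{-2}$. Since $|z|\le n\sigma$, the last bound persists. The spline remains within $C\sigma n^{-2}$ of $\tilde f$ on the design, and $\mathrm{RSS}(\tilde f)\le Cn\sigma^2$. By (6.10), its likelihood is therefore at least $ce^{cn/\sigma^2}$ times that of $f$.

*Step 4: comparing the integrals.* Divide $A$ into at most $Cn^4$ types, according to the case in Step 3, the value of $m$, and the numbers of knots below $u$, $u^*$ and $v$. The type determines which coordinates are cut, deleted and retained. It also determines where the new entries are placed in $z$.

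Write the prior density, up to a common constant, with a factor $\lambda$ for each interior knot and a factor $(2/(\pi\tau^2\sigma^2))^{1/2}\exp\{-z_j^2/(2\tau^2\sigma^2)\}$ for each entry of $z$. Fix a type and a value of $r$, and let
$$M(r)=\sup\Lambda\exp\{-|z_{\rm cut}|^2/(2\tau^2\sigma^2)\},$$
the supremum being over the corresponding section of $A$.

The factors of the deleted knots integrate to at most $e^\lambda$, and those of the deleted increments to at most 1. Each cut entry ranges over an interval of length at most $2n\sigma$. Thus, apart from the factors belonging to $r$, the integral of $\Lambda$ over the section is at most $n^CM(r)$.

Apply Step 3 to a configuration attaining at least $M(r)/2$. Each new knot ranges over an interval of length at least $n^{-8}$, and each new entry of $z$ over one of length $\sigma n^{-2}$. So the integral of $\Lambda$ over all values of the new parameters, with their prior factors, is at least $n^{-C}e^{cn/\sigma^2}M(r)$.

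Compare these two integrals and integrate over $r$. Sorting the new knots among the retained ones is piecewise a permutation of coordinates, and is at most $n^C$-to-one. Hence the integral over $r$ and the new parameters is at most $n^C\int\Lambda\,d\Pi_\sigma$. Summing over types proves (6.9).

For the second inequality of (6.2), reverse left and right. Take $\ell=f_0(a)$, let $v$ be the last design point before $a$, and replace $f$ by $\max(f,\ell)$ on $(v,1]$. Now $u$ is the first design point after the crossing $u^*$, and the jump is $\ell-f(v)\le C\sigma$. The boundary cases occur at 1, and $z_1$ is always retained. Steps 2 to 4 are otherwise identical. □

### 6.6. Proof of Theorem 4

(i) Take $h=\delta\lfloor f_0/\delta\rfloor$ in (6.7). The values with $|h_l|\le2\sqrt n$ contribute $O(\sqrt n\log n)$. The others contribute at most
$$C\sum_{i\le n}\log|f_0(x_i)|\,\mathbf 1\{|f_0(x_i)|>\sqrt n\},$$
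which is $o(n)$ by the strong law. We conclude as in Section 6.2.

(ii) For a rapidly increasing sequence $n_r$, put
$$p_r=\frac{r^6}{\log n_r},\qquad N_r=\Big\lfloor\frac{r^3n_r}{\log n_r}\Big\rfloor,\qquad D_r=p_r^{-1/2}.$$
Let $f_0$ vanish near 0. On $J_r=[1-2p_r,1-p_r)$, let it be a staircase with $N_r$ steps of equal length, each higher than the preceding level by $D_r$. Keep it constant between the $J_r$.

Choose $n_r$ so large that $p_r\le(4rn_{r-1})^{-1}$, with $n_0=1$, and $p_r\Phi(2n_r)\le2^{-r}$. Also require that the height and the number of steps before $J_r$ be at most $\log n_r$. Then $f_0\le2n_r$ before $J_{r+1}$, so $\int\Phi(f_0)<\infty$.

Let $n=n_r$. The following statements hold with probability tending to 1. No design point reaches $J_{r+1}$, and at most $Cnp_r$ lie in $J_r$. Define $h$ by merging the steps of $J_r$ in groups of $r$, each at its lowest level, with $h=f_0$ elsewhere. It takes at most $Cr^2n/\log n$ values on the design, and its sum of squared errors is at most $Cnp_r(rD_r)^2=Cr^2n$. By (6.7), $Z_n\ge e^{-Cr^2n}$. The Poisson tail and Lemma 3 then show that the posterior concentrates on
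$$m\le Cr^2n/\log n=o(N_r).$$

Group the steps of $J_r$ in adjacent pairs, and divide each step into $2k$ equal cells. Each cell has expected count at least $cr^3$. By Chebyshev's and Markov's inequalities, in at least half of the pairs every cell contains at least $cr^3/2$ design points. All but $o(N_r)$ of these pairs contain no knot.

On such a pair, $f$ is a polynomial of degree less than $k$. Suppose that each cell had a design point with $|f-f_0|\le\eta D_r$. Lagrange interpolation at $k$ such points, taken from alternate cells of the lower step, would keep $f$ within $C_k\eta D_r$ of the lower level on the whole pair. For a small fixed $\eta$ this contradicts the fit on the upper step. So in some cell all errors exceed $\eta D_r$, and
$$|g|^2\ge cN_rr^3D_r^2\ge cn.$$

By (6.3), $\mathrm{RSS}(f)\ge(1+c)n\sigma_0^2$. Near $\sigma_0$, the logarithmic derivative of the posterior density of $\sigma$, given the knots and $z$, is
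$$\mathrm{RSS}(f)/\sigma^3-n/\sigma+O(m).$$
Since $m=o(n)$, this is at least $cn$ on $[\sigma_0-\epsilon,\sigma_0+2\epsilon]$ for a small fixed $\epsilon$. Hence $\Pi_{n_r}(|\sigma-\sigma_0|\le\epsilon)\to0$ in probability. □

### 6.7. Proof of Corollary 1

Both functions satisfy $\int|f_0|^{1/2}<\infty$. Borel-Cantelli along $n=2^j$ shows that $\min_ix_i$ and $1-\max_ix_i$ are eventually at most $(\log n)^{1/4}/n$. Thus $s_n\ge c(\log n)^{1/4}$ in (i), and $s_n^2\ge n/\sqrt{\log n}$ in (ii). Apply Theorem 2, and in (ii) also Lemma 5. □

## 7. Discussion

For the monotone prior of [11] with unrestricted knot positions, boundedness of the regression function can be weakened to (4.1) and no further. The different treatment of the two tails comes from the change of variables that makes the normalizing constant tractable. It gives $f(0)$ a Gaussian law, while $f(1)-f(0)$ is a sum of a random number of increments. Theorem 4 shows that the density (4.3) removes most of the restriction.

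Several questions remain open. We have not treated the unimodal and concave priors of [11], or constraints on subintervals. Theorem 3 does not cover a truncated variance prior. Finally, Theorem 4 identifies the best moment condition for Cauchy increments, but does not describe every function at which that posterior is consistent.
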